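# Generalization Bounds for Multiple Indefinite Kernel Learning from the Observed Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers that expand several indefinite kernels on the training points, with coefficients controlled by a mixed norm. Kowalski, Szafranski and Ralaivola (2009) bounded their error by a Rademacher complexity maximized over all samples of size $2n$. We prove that the complexity of the observed kernel matrix suffices, and that any low-rank matrix may be subtracted from it after the data are seen. The result holds for every mixed norm, for all coefficient vectors at once, and for arbitrary measurable kernels. It needs no stability assumption and contains no information-theoretic term. We use it to answer their question of when a $1/\sqrt n$ rate is available for all the mixed norms they consider. We also derive rates under smoothness conditions, with lower bounds.

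## 1. Introduction

A kernel classifier uses its training sample twice: to build a dictionary of functions, and to fit their coefficients. With a positive definite kernel and a Hilbert norm penalty, the classifier lies in a ball that is fixed in advance, so its error can be bounded by an empirical Rademacher complexity. In multiple indefinite kernel learning (MIKL) the penalty acts on the coefficients, and the hypothesis class itself is random.

Kowalski et al. (2009) handle this dependence by taking a supremum over all samples of size $2n$. Later results on sample-dependent classes keep a second sample, assume that the class is stable, or add an information-theoretic term (see Section 5). For MIKL, the supremum is infinite whenever a kernel is unbounded. For half of the mixed norms in use, it fails to tend to zero unless all the kernels vanish.

Our main result is that, with probability $1-\delta$, for all coefficient vectors $\boldsymbol\alpha$, all $1\le d\le n$ and all matrices $M$ of rank at most $d$,

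$$
\text{error}\ \le\ \text{empirical loss}+C\,\frac{\|\boldsymbol\alpha\|_{pq;r}}{n}\,\mathbb E_{\boldsymbol\sigma}\|(K_S-M)\boldsymbol\sigma\|_{p'q';r}+C\sqrt{\frac{d+\ln(7/\delta)}{n}} .
$$

Here $K_S$ is the observed kernel matrix and $C$ is universal. The last term becomes smaller when the empirical loss is small.

Kowalski et al. asked for a condition giving a $1/\sqrt n$ rate for all $p,q,r\in\{1,2\}$, and suggested Besov spaces. We show that a distribution-free bound of that order exists exactly when the kernels have finite rank. If the empirical loss may be multiplied by $1+\varepsilon$, then Besov smoothness exceeding the input dimension is enough.

Section 2 fixes the setting and explains the limits of the earlier bound. Section 3 proves the new bounds, and Section 4 derives rates and lower bounds. Section 5 compares the results with earlier work. The published results used in the proofs are stated in the appendix.

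## 2. MIKL and Kernel Matrices

### 2.1. Notational Conventions

We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes a universal constant that may change from line to line. The vector $\boldsymbol\sigma$ has independent uniform $\pm1$ entries, and $\operatorname{Rad}(W)=\mathbb E\sup_{w\in W}\langle\boldsymbol\sigma,w\rangle$.

For $p,q\in[1,\infty]$ and an array $\boldsymbol\alpha=(\alpha_{it})$, let

$$
\|\boldsymbol\alpha\|_{pq;1}=\big\|(\|\boldsymbol\alpha_{i\bullet}\|_p)_i\big\|_q,\qquad
\|\boldsymbol\alpha\|_{pq;2}=\big\|(\|\boldsymbol\alpha_{\bullet t}\|_p)_t\big\|_q .
$$

We fix $p,q,r$ and write $\|\cdot\|=\|\cdot\|_{pq;r}$. The dual norm is $\|\cdot\|_*=\|\cdot\|_{p'q';r}$, where primes denote conjugate exponents. The *data exponent* $s$ is the exponent attached to the index $i$: it is $q$ if $r=1$, and $p$ if $r=2$.

### 2.2. Setting

Let $k_1,\dots,k_\tau:\mathcal X\times\mathcal X\to\mathbb R$ be measurable. They need not be bounded, symmetric or positive definite. Let $S=((X_i,Y_i))_{i\le n}$, with $n\ge2$, be an i.i.d. sample from a distribution $D$ on $\mathcal X\times\{-1,1\}$. Let $P$ be the law of $X$.

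For tuples of inputs $A=(\mathbf a_i)$ and $T=(\mathbf x_j)$, the matrix $K_{A,T}$ has entry $k_t(\mathbf a_i,\mathbf x_j)$ in row $(i,t)$ and column $j$. We call the $\mathbf a_i$ its *landmarks*, and we put $K_S=K_{S,S}\in\mathbb R^{n\tau\times n}$.

The classifiers are the signs of the functions

$$f_{\boldsymbol\alpha}(\mathbf x)=\sum_{i,t}\alpha_{it}k_t(X_i,\mathbf x).$$

The values of $f_{\boldsymbol\alpha}$ on $S$ form the vector $K_S^\top\boldsymbol\alpha$. The clipped squared hinge loss $\phi(z)=\min(\max(1-z,0)^2,1)$ is nonincreasing and $2$-Lipschitz, with values in $[0,1]$. For a fresh pair $(X,Y)$, put

$$
R(\boldsymbol\alpha)=\mathbb P_D(Yf_{\boldsymbol\alpha}(X)\le0),\quad
L(\boldsymbol\alpha)=\mathbb E_D\,\phi(Yf_{\boldsymbol\alpha}(X)),\quad
\hat L(\boldsymbol\alpha)=\frac1n\sum_i\phi(Y_if_{\boldsymbol\alpha}(X_i)).
$$

Then $R\le L$. Finally, let $\Psi(H)=\mathbb E_{\boldsymbol\sigma}\|H\boldsymbol\sigma\|_*$. In this notation, the theorem to be improved reads as follows.

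**Theorem 1** (Kowalski et al., 2009, Theorem 2)**.** *Fix $\kappa>0$. With probability at least $1-\delta$, every $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|\le\kappa$ satisfies*

$$
R(\boldsymbol\alpha)\le\hat L(\boldsymbol\alpha)+16\kappa\sup_{U\in\mathcal X^{2n}}\frac{\Psi(K_U)}{2n}+\sqrt{\frac{\ln(1/\delta)}{2n}}.
$$

When $s=2$, no smoothness condition can make this bound converge for nonzero kernels.

**Proposition 1.** *For all $t,\mathbf x,\mathbf x'$,*

$$\sup_{U\in\mathcal X^{2n}}\frac{\Psi(K_U)}{2n}\ge\frac14|k_t(\mathbf x,\mathbf x')|\,n^{1/2-1/s}.$$

*Proof.* Let $U$ consist of $n$ copies of $\mathbf x$ and $n$ copies of $\mathbf x'$. Keep only the rows belonging to $\mathbf x$ and $k_t$. By Jensen's inequality we may also discard the columns belonging to $\mathbf x$. This gives $\Psi(K_U)\ge n^{1/s'}|k_t(\mathbf x,\mathbf x')|\,\mathbb E|\sum_{j\le n}\sigma_j|$, and the expectation is at least $\sqrt n/2$. □

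In particular, the decay stated in Proposition 2 of Kowalski et al. cannot hold for $(p,q,r)=(1,2,1)$ or $(2,1,2)$. The case treated in their proof, $(2,1,1)$, has $s=1$.

### 2.3. Complexity up to Low Rank

**Definition 1.** For an integer $d\ge0$, let

$$\Psi_d(H)=\min_{\operatorname{rank}M\le d}\Psi(H-M).$$

Empty matrices have complexity zero.

Since $\Psi$ is a norm and the matrices of rank at most $d$ form a closed set, the minimum exists and $\Psi_d$ is continuous. Note that $\Psi_0=\Psi$.

If $p,q\le2$, then $\|\cdot\|_*\le\|\cdot\|_2$, so $\Psi$ is at most the Frobenius norm. In terms of the singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ of $K_S$, we then have

$$
\Psi_d(K_S)\le\Big(\sum_{j>d}\varsigma_j^2\Big)^{1/2}. \tag{1}
$$

**Lemma 1.** *(i) $\Psi_d$ is invariant under permutations of the landmarks and of the columns. It does not increase when landmarks or columns are deleted.*

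*(ii) Suppose that $H$ is partitioned into blocks $H_1,\dots,H_m$, each given by a set of landmarks and a set of columns. Then $\Psi_{md}(H)\le\sum_l\Psi_d(H_l)$.*

*Proof.* Invariance is clear. Deleting landmarks does not increase $\|\cdot\|_*$, and deleting columns does not increase $\Psi$, by Jensen's inequality. Neither operation increases the rank of an approximant. This proves (i).

For (ii), pad an optimal approximant of each block with zeros and add these matrices. The sum has rank at most $md$. Padding preserves $\Psi$, so the triangle inequality gives the claim. □

## 3. A Fully Empirical Generalization Bound

Symmetrization introduces an independent copy $S'$ of $S$, and with it three unobserved matrices: $K_{S,S'}$, $K_{S',S}$ and $K_{S'}$. Each can be arbitrarily more complex than $K_S$. We control the first two by deleting a few columns, which is cheap because the loss is bounded. We never delete a landmark, since a classifier may put all its weight on it. We then deal with $K_{S'}$ by exchanging the roles of the two samples.

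### 3.1. Doubling the Sample

**Lemma 2.** *Fix landmarks $A$ and integers $d,h\ge0$. Let $T,T'$ be independent samples of size $m$ from $P$. With probability at least $1-2\cdot2^{-h/2}$, one can delete at most $h$ columns of $K_{A,T'}$ and divide the others into two matrices $H_1,H_2$ such that*

$$\max\{\Psi_d(H_1),\Psi_d(H_2)\}\le\Psi_d(K_{A,T}).$$

*Proof.* Let $F$ be the distribution function of $\zeta=\Psi_d(K_{A,T})$, and condition on $T$. The columns of $K_{A,T'}$ are i.i.d., and this matrix lies in the closed set $\{H:\Psi_d(H)\le\zeta\}$ with probability $F(\zeta)$.

Apply Theorem 5. Except with probability $\min(1,2^{-h}/F(\zeta)^2)$, that set contains two matrices such that all but at most $h$ columns of $K_{A,T'}$ equal the corresponding column of one of the two. Lemma 1(i) then gives the required division.

We have $\mathbb P(F(\zeta)\le v)\le v$ for all $v\in[0,1]$. The total failure probability is therefore at most $\int_0^1\min(1,2^{-h}v^{-2})\,dv\le2\cdot2^{-h/2}$. □

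Fix an integer $d\ge0$ and a real $\Lambda\ge1$. For a sample $U$ of size $2n$, let $\Theta(U)$ be the least value of $\Psi_{18d}$ over the matrices obtained by deleting at most $24\Lambda+10$ columns of $K_U$. It does not depend on the order of $U$.

**Proposition 2.** *Let $U=(S,S')$, where $S'$ is an independent copy of $S$. With probability at least $1-16e^{-\Lambda}$,*

$$\Theta(U)\le9\Psi_d(K_S)+9\Psi_d(K_{S'}). \tag{2}$$

*Proof.* Put $m=\lfloor n/2\rfloor$ and $h=\lceil3\Lambda\rceil$, so that $2^{-h/2}\le e^{-\Lambda}$. Consider two pairs $(A,T)$ taken from $S$:

- $A$ consists of the points $1,\dots,m$, and $T$ of the points $m+1,\dots,2m$;
- $A$ consists of the points $m+1,\dots,n$, and $T$ of the points $1,\dots,m$.

In both cases $A$ and $T$ are independent, and $\Psi_d(K_{A,T})\le\Psi_d(K_S)$. For each pair, condition on $A$ and apply Lemma 2 twice, with $T'$ equal to the first $m$ points of $S'$ and then to the next $m$. Make four more applications with $S$ and $S'$ exchanged. All eight succeed with probability at least $1-16e^{-\Lambda}$.

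Delete from $K_U$ every column deleted in one of these applications. If $n$ is odd, also delete columns $n$ and $2n$. At most $8h+2\le24\Lambda+10$ columns are lost.

What remains of $K_{S,S'}$ is partitioned into eight blocks, each with $\Psi_d$ at most $\Psi_d(K_S)$. What remains of $K_S$ is a ninth such block. Likewise, $K_{S',S}$ and $K_{S'}$ give nine blocks with $\Psi_d$ at most $\Psi_d(K_{S'})$. Lemma 1(ii) yields (2). □

### 3.2. Symmetrization

**Definition 2.** Let $u>0$. A set $G\subset[0,1]^{2n}$ is *$(d,u,\Lambda)$-simple* if there exist

- a set $J\subset[2n]$ with $|J|\le24\Lambda+10$,
- a subspace $E\subset\mathbb R^{[2n]\setminus J}$ of dimension at most $18d$,
- a set $W\subset\mathbb R^{[2n]\setminus J}$ with $\operatorname{Rad}(W)\le18u$,

such that each $g\in G$ agrees outside $J$ with $\phi(z+w)$ for some $z\in E$ and $w\in W$. Here $\phi$ acts coordinatewise.

For $g\in\mathbb R^{2n}$, put $Z_{\boldsymbol\sigma}(g)=\sum_{i\le n}\sigma_i(g_{n+i}-g_i)$. The next proposition reduces the problem to bounding this process on a deterministic set.

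**Proposition 3.** *Let $\omega$ be a continuous function such that every $(d,u,\Lambda)$-simple set $G$ satisfies*

$$\mathbb P_{\boldsymbol\sigma}\big(\exists g\in G:\ |Z_{\boldsymbol\sigma}(g)|>\omega(\|g\|_1)\big)\le2e^{-\Lambda}. \tag{3}$$

*Then, with probability at least $1-7e^{-\Lambda/2}$, for every $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|\Psi_d(K_S)\le u$ there is $c\in[0,n]$ such that*

$$|c-n\hat L(\boldsymbol\alpha)|\le\omega\big(c+n\hat L(\boldsymbol\alpha)\big),\qquad
|c-nL(\boldsymbol\alpha)|\le\sqrt{2nL(\boldsymbol\alpha)\Lambda}+\Lambda. \tag{4}$$

*Proof.* By continuity, the failure events below can be tested on rational coefficient vectors, so they are measurable.

Let $\mathcal B$ be the set of samples for which the conclusion fails. Since $S$ and $S'$ are independent and identically distributed,

$$\mathbb P(\mathcal B)^2=\mathbb P(S\in\mathcal B,\ S'\in\mathcal B)\le2\,\mathbb P\big(S\in\mathcal B,\ \Psi_d(K_{S'})\le\Psi_d(K_S)\big). \tag{5}$$

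For $U=(S,S')$, with labels $Y_1,\dots,Y_{2n}$, define

$$G(U)=\Big\{\big(\phi(Y_j(K_U^\top\boldsymbol\beta)_j)\big)_{j\le2n}:\ \boldsymbol\beta\in\mathbb R^{2n\tau},\ \|\boldsymbol\beta\|\,\Theta(U)\le18u\Big\}.$$

This set is $(d,u,\Lambda)$-simple. To see this, let the column submatrix $H$ and its approximant $M$ attain $\Theta(U)$, and write

$$H^\top\boldsymbol\beta=M^\top\boldsymbol\beta+(H-M)^\top\boldsymbol\beta .$$

The first term lies in a subspace of dimension at most $18d$. By duality, the second ranges over a set with $\operatorname{Rad}$ at most $18u$; it vanishes if $\Theta(U)=0$. Multiplying coordinates by the labels preserves both properties.

Let $\mathcal E_1$ be the event (2). Let $\mathcal E_2$ be the event that $|Z_{\mathbf 1}(g)|\le\omega(\|g\|_1)$ for all $g\in G(U)$, where $\mathbf 1=(1,\dots,1)$. Swap the points $i$ and $n+i$ whenever $\sigma_i=-1$. This preserves the law of $U$ and the value of $\Theta(U)$, and it applies the same swaps to the coordinates of $G(U)$. Hence (3), applied conditionally on $U$, gives $\mathbb P(\mathcal E_2^c)\le2e^{-\Lambda}$.

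Now fix $S\in\mathcal B$ and a vector $\boldsymbol\alpha$ witnessing the failure. Let $c$ be the total loss of $f_{\boldsymbol\alpha}$ on $S'$. By Bernstein's inequality, the second inequality in (4) holds except with probability $2e^{-\Lambda}$ over $S'$.

Suppose that $\mathcal E_1$ and $\mathcal E_2$ hold and that $\Psi_d(K_{S'})\le\Psi_d(K_S)$. Then $\boldsymbol\beta=(\boldsymbol\alpha,\mathbf 0)$ satisfies $\|\boldsymbol\beta\|\Theta(U)\le18u$, so $\mathcal E_2$ gives the first inequality in (4). As $\boldsymbol\alpha$ is a witness, the second must then fail. Thus, for each $S\in\mathcal B$,

$$\mathbb P\big(\Psi_d(K_{S'})\le\Psi_d(K_S)\mid S\big)\le\mathbb P(\mathcal E_1^c\cup\mathcal E_2^c\mid S)+2e^{-\Lambda}.$$

Integrating over $\mathcal B$ and using (5) gives $\mathbb P(\mathcal B)^2\le40e^{-\Lambda}$. □

### 3.3. A Bound with Explicit Constants

For $\delta\in(0,1)$, we write $\xi=\ln(7/\delta)$ from now on.

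**Theorem 2.** *For all measurable kernels, all $p,q\in[1,\infty]$, $r\in\{1,2\}$ and all $D$, with probability at least $1-\delta$, every $\boldsymbol\alpha\in\mathbb R^{n\tau}$ satisfies*

$$|L(\boldsymbol\alpha)-\hat L(\boldsymbol\alpha)|\le77\,\|\boldsymbol\alpha\|\,\frac{\Psi(K_S)}{n}+61\sqrt{\frac{\xi}{n}}.$$

*Proof.* Let $G$ be $(0,u,\Lambda)$-simple. The coordinates in $J$ contribute at most $|J|$ to $Z_{\boldsymbol\sigma}$. The contraction principle, applied to the remaining coordinates of each half, gives

$$\mathbb E\sup_{g\in G}Z_{\boldsymbol\sigma}(g)\le|J|+4\operatorname{Rad}(W).$$

Changing one sign changes the supremum by at most $2$. By McDiarmid's inequality and the symmetry of $\boldsymbol\sigma$, condition (3) holds with the constant function $\omega=72u+24\Lambda+10+\sqrt{2n\Lambda}$.

For each integer $j\ge1$, apply Proposition 3 with $d=0$, $u=j\sqrt n$ and $\Lambda=2(\xi+j)$. The failure probabilities sum to at most $\delta\sum_je^{-j}<\delta$. Given $\boldsymbol\alpha$, put $v=\|\boldsymbol\alpha\|\Psi(K_S)$ and take $j=\lfloor v/\sqrt n\rfloor+1$, so that $v\le u\le v+\sqrt n$. Then (4) gives

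$$n|L-\hat L|\le72u+50(\xi+j)+10+4\sqrt{n(\xi+j)}.$$

We may assume $\sqrt n\ge61\sqrt\xi$, since otherwise the claim is trivial. Then $50j\le u$, $\sqrt{nj}\le u$ and $50\xi+10\le\sqrt{n\xi}$. Using $\xi\ge\ln7$, we obtain

$$n|L-\hat L|\le77u+5\sqrt{n\xi}\le77v+61\sqrt{n\xi}.\qquad\square$$

Lemma 1 gives $\Psi(K_S)\le\sup_U\Psi(K_U)$. Theorem 2 therefore implies Theorem 1 up to numerical constants, for $\delta\le1/2$, and the gain can be unbounded. For example, take $p=q=1$, the single kernel $\mathbb I(\mathbf x=\mathbf x')$, and $P$ uniform on $[0,1]$. Then $\Psi(K_S)=1$ almost surely. For $\kappa=\sqrt n$, Theorem 1 is vacuous, while Theorem 2 gives $O(n^{-1/2})$.

### 3.4. Removing a Low-Rank Part

For $d\ge1$, contraction no longer suffices, because the subspace $E$ is unbounded. We use chaining instead.

**Lemma 3.** *Let $d\ge1$, $\ell\in(0,1]$ and $\Lambda\ge18d\ln(e/\ell)$. Then (3) holds with*

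$$\omega(y)=C\big(\sqrt{\Lambda(y+n\ell)}+u+\Lambda\big).$$

*Proof.* Take $J,E,W$ from Definition 2. Theorem 6 gives $W\subset W_1+W_2$ and sets $T_j$ with $|T_j|\le2^{2^j}$ such that

$$\sup_{w\in W_1}\|w\|_1\le Cu,\qquad\sup_{w\in W_2}\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(w,T_j)\le Cu.$$

For $z\in\mathbb R^{[2n]\setminus J}$, let $\Phi(z)$ be $\phi(z)$ extended by zeros on $J$. Given $g\in G$, write $g=\phi(z+w_1+w_2)$ outside $J$, with $z\in E$, $w_1\in W_1$ and $w_2\in W_2$. Put $\bar g=\Phi(z+w_2)$. Then

$$\|g-\bar g\|_1\le C(u+\Lambda),\qquad\|\bar g\|_2^2\le\|\bar g\|_1\le\|g\|_1+C(u+\Lambda). \tag{6}$$

Let $m=18d$, and let $j_0$ be the least integer with $2^{j_0}\ge\Lambda$. For $j\ge j_0$, put $\eta_j=\exp(-2^j/m)$. By Theorem 7, for each $w\in T_j$ the set $\Phi(E+w)$ has a Euclidean $\sqrt{2n\eta_j}$-net of size at most $\exp(4m+2^j)$. Let $N_j$ be the union of these nets. Since $m\le2^j$, we have $|N_j|\le\exp(6\cdot2^j)$.

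Let $\bar g_j$ be a point of $N_j$ nearest to $\bar g$, and let $\rho_j=\|\bar g-\bar g_j\|_2$. Then

$$\rho_j\le2\operatorname{dist}_2(w_2,T_j)+\sqrt{2n\eta_j}.$$

The inequality $2^{j_0}/m\ge\ln(e/\ell)$ gives $\eta_{j_0+i}\le\ell\exp(-2^i)$ for $i\ge0$. Consequently,

$$\sum_{j\ge j_0}2^{j/2}\rho_j\le C\big(u+\sqrt{\Lambda n\ell}\big). \tag{7}$$

For a fixed vector $a$, Hoeffding's inequality gives

$$\mathbb P\big(|Z_{\boldsymbol\sigma}(a)|>8\cdot2^{j/2}\|a\|_2\big)\le2\exp(-16\cdot2^j).$$

Apply this with $j=j_0$ to all $a\in N_{j_0}$, and with each $j>j_0$ to all $a\in N_j-N_{j-1}$. The total failure probability is at most $\sum_{j\ge j_0}2\exp(-4\cdot2^j)\le e^{-\Lambda}$.

By (7), $\bar g_j\to\bar g$. Outside the failure event, telescoping gives, for all $g\in G$,

$$|Z_{\boldsymbol\sigma}(\bar g)|\le8\cdot2^{j_0/2}(\|\bar g\|_2+\rho_{j_0})+8\sum_{j>j_0}2^{j/2}(\rho_j+\rho_{j-1}).$$

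The lemma follows from (6), (7) and $|Z_{\boldsymbol\sigma}(g-\bar g)|\le\|g-\bar g\|_1$. □

We can now prove the main result.

**Theorem 3.** *There is a universal constant $C$ with the following property. For all measurable kernels, all $p,q\in[1,\infty]$, $r\in\{1,2\}$ and all $D$, with probability at least $1-\delta$, every $\boldsymbol\alpha\in\mathbb R^{n\tau}$ and every $d\in[n]$ satisfy*

$$
|L-\hat L|\le C\left(\|\boldsymbol\alpha\|\frac{\Psi_d(K_S)}{n}+\sqrt{\hat L\,\frac{d\ln(e/\hat L)+\xi}{n}}+\frac{d\ln(en/d)+\xi}{n}\right).
$$

*Here $L=L(\boldsymbol\alpha)$, $\hat L=\hat L(\boldsymbol\alpha)$, and the square root is zero when $\hat L=0$. In particular, the right-hand side bounds $R(\boldsymbol\alpha)-\hat L(\boldsymbol\alpha)$.*

*Proof.* For integers $d\in[n]$, $i\ge0$ and $j\ge1$, apply Lemma 3 and Proposition 3 with

$$\ell=e^{-i},\qquad u=j\sqrt{n\ell},\qquad\Lambda=18\big(d(1+i)+j+\xi\big).$$

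The failure probabilities sum to at most $7\sum_{d,i,j}e^{-9(d+i+j+\xi)}\le\delta$. Assume that all the applications succeed.

Given $\boldsymbol\alpha$ and $d$, put $v=\|\boldsymbol\alpha\|\Psi_d(K_S)$ and $\lambda=\max(\hat L,d/n)$. Choose $i$ with $\ell/e<\lambda\le\ell$, and take $j=\lfloor v/\sqrt{n\ell}\rfloor+1$. Then $v\le u$, so (4) holds for some $c$. Write $Q=u+\sqrt{n\ell\Lambda}+\Lambda$.

Since $c+n\hat L\le2n\ell+|c-n\hat L|$, the first inequality in (4) gives

$$|c-n\hat L|\le CQ+C\sqrt{\Lambda|c-n\hat L|},$$

and so $|c-n\hat L|\le CQ$. Since $L\le\ell+|L-\hat L|$, the second inequality then gives

$$n|L-\hat L|\le CQ+\sqrt{2\Lambda n|L-\hat L|},$$

and so $n|L-\hat L|\le CQ$.

It remains to bound $Q$. Let $\Lambda_0=d\ln(e/\lambda)+\xi$, so that $\Lambda\le18(\Lambda_0+j)$. We have $u\le v+\sqrt{n\ell}$ and $\sqrt{n\ell j}\le u$. Also $j\le u$, because $n\ell\ge1$. Therefore

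$$Q\le C\big(v+\sqrt{n\lambda\Lambda_0}+\Lambda_0\big),\qquad\Lambda_0\le d\ln(en/d)+\xi. \tag{8}$$

If $\lambda=\hat L$, this is the claim. Otherwise $\sqrt{n\lambda\Lambda_0}=\sqrt{d\Lambda_0}\le\Lambda_0$, and the claim follows again. □

For $p,q\le2$, inequality (1) turns Theorem 3 into a bound in terms of the singular values of the observed matrix.

## 4. Rates for All Mixed Norms

Fix $\kappa>0$. For $\varepsilon\in[0,1]$, define

$$\Delta_n(\varepsilon)=\mathbb E\sup_{\|\boldsymbol\alpha\|\le\kappa}\big(R(\boldsymbol\alpha)-(1+\varepsilon)\hat L(\boldsymbol\alpha)\big).$$

**Definition 3.** Let $\gamma,B>0$. The kernels satisfy the *width condition* $\mathrm W(\gamma,B)$ if $\mathbb E\,k_t(X,X)^2\le B^2$ for all $t$, and if for each $d\ge0$ there is a subspace $V_d\subset L^2(P)$ of dimension at most $d$ such that

$$\operatorname{dist}_{L^2(P)}\big(k_t(\mathbf x,\cdot),V_d\big)\le B(d+1)^{-\gamma}\qquad\text{for all }\mathbf x,t.$$

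Suppose, for example, that $P$ has a bounded density on $[0,1]^m$ and that the functions $k_t(\mathbf x,\cdot)$ lie in a ball of the Besov space $B^\mu_{2,\infty}$. Linear approximation by splines or wavelets then gives the second requirement with $\gamma=\mu/m$ (DeVore, 1998). No regularity in the first argument is needed.

### 4.1. Upper Bounds

**Theorem 4.** *Let $p,q\in[1,2]$ and $r\in\{1,2\}$, and let $X,X'$ be independent with law $P$.*

*(a) If all $k_t(X,X')$ and $k_t(X,X)$ are square integrable, then $\mathbb E\sup_{\|\boldsymbol\alpha\|\le\kappa}|L-\hat L|\to0$. This covers all bounded kernels.*

*(b) Under $\mathrm W(\gamma,B)$, for each $\varepsilon\in(0,1]$,*

$$\Delta_n(0)=O\big(n^{-\gamma/(2\gamma+1)}\big),\qquad
\Delta_n(\varepsilon)=O\Big(\big(\tfrac{\ln n}{n}\big)^{\gamma/(\gamma+1)}+n^{-1/2}\Big).$$

*The constants depend only on $\gamma,B,\tau,\kappa,\varepsilon$. In particular, $\Delta_n(\varepsilon)=O(n^{-1/2})$ when $\gamma>1$.*

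*Proof.* Put $\psi_{n,d}=\mathbb E\Psi_d(K_S)/n$. Integrate the tail bound of Theorem 3, using $y\ln(e/y)\le\min(1,2\sqrt y)$ on $[0,1]$. This gives

$$\mathbb E\sup_{\|\boldsymbol\alpha\|\le\kappa}|L-\hat L|\le C\big(\kappa\psi_{n,d}+\sqrt{d/n}\big). \tag{9}$$

Alternatively, apply the arithmetic–geometric mean inequality to the square root in (8), with $\lambda\le\hat L+d/n$, and then integrate. This gives

$$\Delta_n(\varepsilon)\le C\Big(\kappa\psi_{n,d}+\frac{d\ln(en)}{\varepsilon n}\Big). \tag{10}$$

Consider kernels of the form $\tilde k_t(\mathbf x,\mathbf x')=\sum_{l\le d}c_{tl}(\mathbf x)v_l(\mathbf x')$. Their stacked matrix on $S$ has rank at most $d$. Since $\Psi$ is at most the Frobenius norm,

$$\psi_{n,d}^2\le\sum_t\Big(\mathbb E\,(k_t-\tilde k_t)(X,X')^2+\frac1n\,\mathbb E\,(k_t-\tilde k_t)(X,X)^2\Big). \tag{11}$$

(a) Finite linear combinations of indicators of rectangles are dense in $L^2(P\otimes P)$. We can thus make the first expectation in (11) arbitrarily small, with bounded $\tilde k_t$ and with $d$ independent of $n$. The second expectation is then finite. Let $n\to\infty$ in (9).

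(b) Put $F_{-1}=\{0\}$ and $F_i=V_1+V_2+V_4+\dots+V_{2^i}$, so that $\dim F_i<2^{i+1}$. Let $d=2^{j+1}$. Choose an orthonormal basis of $F_j$ adapted to this chain, and fix measurable representatives of its elements. Let $\tilde k_t(\mathbf x,\cdot)$ be the projection of $k_t(\mathbf x,\cdot)$ on $F_j$, expanded in this basis. The first expectation in (11) is $O(d^{-2\gamma})$.

For the diagonal, let $\tilde k_{t,i}(\mathbf x,\cdot)$ be the component in $F_i\ominus F_{i-1}$. Its norm is at most $\operatorname{dist}(k_t(\mathbf x,\cdot),F_{i-1})\le B2^{-(i-1)\gamma}$. It involves fewer than $2^{i+1}$ basis functions, so the Cauchy–Schwarz inequality gives

$$\mathbb E\,\tilde k_{t,i}(X,X)^2\le B^22^{-2(i-1)\gamma}\,2^{i+1}.$$

Hence

$$\psi_{n,d}=O\Big(d^{-\gamma}+n^{-1/2}\sum_{i=0}^j2^{i(1/2-\gamma)}\Big).$$

The sum is $O(1)$ if $\gamma>1/2$, $O(\ln d)$ if $\gamma=1/2$, and $O(d^{1/2-\gamma})$ if $\gamma<1/2$. In all three cases, $\psi_{n,d}=O(d^{-\gamma}+n^{-1/2})$ for $d\le n^{1/(\gamma+1)}$. Take $d\asymp n^{1/(2\gamma+1)}$ in (9), and $d\asymp(n/\ln n)^{1/(\gamma+1)}$ in (10). □

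### 4.2. Lower Bounds

The lower bounds concern the norms with $s=2$. They rest on two observations.

*Spreading.* Suppose that $f=\sum_j\beta_jk_t(\mathbf a_j,\cdot)$, and that each of the distinct points $\mathbf a_j$ occurs at least $m$ times in $S$. Dividing $\beta_j$ equally among these occurrences gives $f=f_{\boldsymbol\alpha}$ with $\|\boldsymbol\alpha\|^2\le\|\boldsymbol\beta\|_2^2/m$.

*Fitting noise.* Suppose that the distinct points $\mathbf b_1,\dots,\mathbf b_N$ each have mass at least $1/(2N)$ and carry uniformly random labels, with $n\ge2N$. Let $\Sigma_j=\sum_iY_i\,\mathbb I(X_i=\mathbf b_j)$, and let $f(\mathbf b_j)\in\{-1,1\}$ be a majority label at $\mathbf b_j$. The expected contribution of these points to $R-\hat L$ is

$$\frac1{2n}\sum_j\mathbb E|\Sigma_j|\ge\frac14\sqrt{\frac N{2n}}. \tag{12}$$

Indeed, with $\nu=nP(\mathbf b_j)\ge1$ we have $\mathbb E\Sigma_j^2=\nu$ and $\mathbb E\Sigma_j^4\le4\nu^2$. Hölder's inequality then gives $\mathbb E|\Sigma_j|\ge\sqrt\nu/2$.

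**Proposition 4.** *Let $s=2$ and $\gamma,\kappa>0$. There is $c>0$ such that, for every large $n$, each of the following holds for some distribution and some kernels satisfying $\mathrm W(\gamma,1)$:*

*(i) $\Delta_n(0)\ge c\,n^{-\gamma/(2\gamma+1)}$;*

*(ii) $\Delta_n(\varepsilon)\ge c\,n^{-\gamma/(\gamma+1)}$ for all $\varepsilon\in[0,1]$.*

*Proof.* Let $\mathcal X=\{\mathbf o,\mathbf a_1,\dots,\mathbf a_N,\mathbf b_1,\dots,\mathbf b_N\}$ and $0<\pi\le1/2$. Give mass $1/(4N)$ to each $\mathbf a_j$, mass $\pi/N$ to each $\mathbf b_j$, and the rest to $\mathbf o$. The points $\mathbf o$ and $\mathbf a_j$ have label $1$. Set

$$k_1(\mathbf o,\mathbf o)=k_1(\mathbf o,\mathbf a_j)=1,\qquad k_1(\mathbf a_j,\mathbf b_j)=\sqrt{N/\pi}\,(N+1)^{-\gamma},$$

and let all other kernel values be zero.

The function $k_1(\mathbf o,\cdot)$ has $L^2(P)$ norm at most $1$, and each $k_1(\mathbf a_j,\cdot)$ has norm $(N+1)^{-\gamma}$. Thus $\mathrm W(\gamma,1)$ holds: take $V_d=\operatorname{span}k_1(\mathbf o,\cdot)$ for $1\le d\le N$, and the span of all $N+1$ functions for $d>N$.

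By the Chernoff bound, $\mathbf o$ and all the $\mathbf a_j$ occur at least $n/(8N)$ times, except with probability $(N+1)e^{-n/(32N)}$. On this event, spreading realizes every function that equals $1$ at these points and takes arbitrary values $\pm1$ at the $\mathbf b_j$, with

$$\|\boldsymbol\alpha\|^2\le\frac{8N}n\big(1+\pi(N+1)^{2\gamma}\big).$$

For both choices below, this is at most $\kappa^2$ when $c_0$ is small and $n$ is large. The exceptional event has probability smaller than every power of $1/n$, so its effect on $\Delta_n$ is negligible.

(i) Take $\pi=1/2$, $N=\lfloor c_0n^{1/(2\gamma+1)}\rfloor$ and uniformly random labels at the $\mathbf b_j$. Apply (12).

(ii) Take $N=\lfloor c_0n^{1/(\gamma+1)}\rfloor$, $\pi=N/n$ and all labels equal to $1$. Let $f=-1$ at the $\mathbf b_j$ absent from $S$, and $f=1$ elsewhere. Its empirical loss is zero, and its expected error is $(N/n)(1-1/n)^n\ge N/(4n)$. □

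For $s=2$, the first rate in Theorem 4(b) is therefore optimal over the width class. The second is optimal up to a logarithm when $\gamma\le1$. In particular, the threshold $\gamma=1$ for a $1/\sqrt n$ remainder cannot be lowered.

The last result determines when that rate holds with coefficient exactly one on the empirical loss.

**Proposition 5.** *Fix the kernels and $\kappa>0$. We have $\sup_D\Delta_n(0)=O(n^{-1/2})$ for all $p,q,r\in\{1,2\}$ if and only if the functions $k_t(\mathbf x,\cdot)$, for $\mathbf x\in\mathcal X$ and $t\in[\tau]$, span a finite-dimensional space.*

*Proof.* If the dimension is at most $d$, then $\Psi_d(K_S)=0$ and (9) applies.

Otherwise, some $k_t$ has infinite rank. Take $s=2$ and fix $N$. There are points $\mathbf a_1,\dots,\mathbf a_N$ and $\mathbf b_1,\dots,\mathbf b_N$ for which the matrix $(k_t(\mathbf a_i,\mathbf b_j))$ is invertible. Draw $X$ uniformly from the $\mathbf a_i$ with probability $n^{-1/2}$, and uniformly from the $\mathbf b_j$ otherwise. Let $Y$ be an independent uniform sign.

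Except with probability $Ne^{-\sqrt n/(8N)}$, each $\mathbf a_i$ occurs at least $\sqrt n/(2N)$ times. For large $n$, invertibility and spreading then realize every vector of values $\pm1$ on the $\mathbf b_j$ with $\|\boldsymbol\alpha\|\le\kappa$. The other points contribute at least $-n^{-1/2}$ to the expectation of $R-\hat L$. By (12),

$$\liminf_{n\to\infty}\sqrt n\,\sup_D\Delta_n(0)\ge\tfrac14\sqrt{N/2}-1.$$

Since $N$ is arbitrary, the limit is infinite. □

## 5. Discussion

Bounds for sample-dependent classes based on a larger sample go back to Gat (2001) and Cannon et al. (2002); see also Philips (2005). Theorem 1 rests on the Rademacher version of Ben-David et al. (2008). The transductive bound of Foster et al. (2019) also takes a maximum over supersamples, and the algorithm-dependent complexity of Sachs et al. (2023) is defined on two samples.

Other approaches restrict the dependence on the sample, or charge for it. The stability bounds of Foster et al. require that replacing one point change the class very little. This generally fails in MIKL, where all the weight can sit on one landmark. Kar and Jain (2012) reuse training points as landmarks, with bounded similarities and coordinatewise bounded weights, which makes their embedding stable. Dupuis et al. (2024) obtain an empirical Rademacher term together with a divergence from a prior on hypothesis sets. That divergence is almost surely infinite when the class is determined by the sample and has an atomless law. To our knowledge, Theorems 2 and 3 are the first high-probability bounds for these classes in terms of the observed Rademacher complexity that need no such assumption or extra term.

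Monotonicity of the class in the sample, which is the hypothesis of Ben-David et al., would not suffice for these theorems. Fix $n$, let $P$ be uniform on $[0,1]$, and let $Y=1$. Consider the class containing $0$ and, for each $n$-point subset of the sample, the function equal to $1$ on that subset and $-1$ elsewhere. On $n$ points, its empirical Rademacher complexity is at most $n^{-1/2}$. Yet it contains a function with empirical loss $0$ and error $1$. Our proof uses the additive structure of kernel expansions, through Lemma 1(ii).

Several ingredients have earlier sources. Controlling a double sample through the observed one is the idea behind the luckiness framework (Shawe-Taylor et al., 1998; Herbrich & Williamson, 2002), where such control is a hypothesis to be verified. Splitting a sample to separate rows from columns is standard in decoupling (de la Peña & Giné, 1999). The use of Talagrand's inequality for subadditive functionals is classical (Schechtman, 2003). For a fixed class of linear classifiers, Sabato et al. (2013) separate a low-dimensional part from a part of small norm. Bartlett et al. (2005) give empirical spectral bounds for a fixed ball in a reproducing kernel Hilbert space.

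For a fixed finite dictionary of binary functions, Larsen and Schalburg (2025) obtain optimal worst-case margin bounds, with a first-order term similar to that of Theorem 3. Their complexity measure is the logarithm of the dictionary size divided by the squared margin, so it does not adapt to the observed matrix. Neither result contains the other.

## 6. Conclusion and Further Work

The error of a mixed-norm kernel classifier is controlled by the observed kernel matrix, up to a low-rank part chosen from the data. This gives uniform convergence for all bounded kernels and all $p,q\in[1,2]$. It also gives the optimal additive rate under a width condition for the norms with $s=2$, where the earlier bound does not converge.

Two questions remain. Our numerical constants are larger than those of Theorem 1 and have not been optimized. There is also a logarithmic gap between the upper and lower bounds on $\Delta_n(\varepsilon)$ for $\varepsilon>0$ and $\gamma\le1$, which leaves the $1/\sqrt n$ rate undecided at $\gamma=1$.

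## Appendix

The contraction principle and the inequalities of Hoeffding, Bernstein, Chernoff and McDiarmid are used in their standard forms (Boucheron et al., 2013). We also use the following three results.

**Theorem 5** (Talagrand, 1995, Theorem 3.1.1)**.** *Let $V=(V_1,\dots,V_m)$ have i.i.d. coordinates in a Euclidean space, and let $\mathcal A$ be a closed set with $\mathbb P(V\in\mathcal A)>0$. For every $h\ge0$,*

$$\mathbb P\Big(\min_{y,z\in\mathcal A}\#\{j:V_j\notin\{y_j,z_j\}\}\ge h\Big)\le\frac{2^{-h}}{\mathbb P(V\in\mathcal A)^2}.$$

**Theorem 6** (Bednorz & Latała, 2014, Theorem 1.1, combined with the majorizing measure theorem of Talagrand, 1987)**.** *Let $W\subset\mathbb R^N$ satisfy $\operatorname{Rad}(W)<\infty$. There are sets $W_1,W_2$ with $W\subset W_1+W_2$, and sets $T_j$ with $|T_j|\le2^{2^j}$, such that*

$$\sup_{w\in W_1}\|w\|_1+\sup_{w\in W_2}\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(w,T_j)\le C\operatorname{Rad}(W).$$

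**Theorem 7** (Haussler, 1995)**.** *Let $G\subset[0,1]^N$ have pseudo-dimension at most $m$, where $m\ge1$, and let $\eta\in(0,1]$. Then $G$ has an $\ell_1$-net of radius $\eta N$ and size at most $e(m+1)(2e/\eta)^m\le(e^4/\eta)^m$.*

Such a net has Euclidean radius at most $\sqrt{\eta N}$. The image of an $m$-dimensional affine space under a monotone function, applied coordinatewise, has pseudo-dimension at most $m$ (Anthony & Bartlett, 1999, Chapter 11).
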